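\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{center}
{\Large\textbf{On fluctuations of the convex hull of Gaussian paths}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
\noindent\textbf{Abstract:} {\small
Let $W_n$ be the convex hull of $n$ independent paths of a bounded centered Gaussian process in $\R^d$, $d\ge2$. Davydov proved that $W_n/\sqrt{2\ln n}$ has a deterministic limit $W$. Assuming only that $W$ has interior points, we show that the variance of the intrinsic volume $V_k(W_n)$ lies between the orders $(\ln n)^{k-(d+3)/2}$ and $(\ln n)^{k-2}$, both of which occur. We also show that the standardized $V_k(W_n)$ is asymptotically standard normal if and only if the contribution of a single path satisfies a Lindeberg condition.

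We verify this condition for continuous processes on a compact set that obey a covariance inequality (with a smoothness assumption on the support function of $W$ when $k\ge2$), and for all bounded processes with i.i.d.\ coordinates. In the second case the support function has a Brown--Resnick local limit. Moreover, if the covariance of a coordinate stays away from minus its maximal variance, the variances are asymptotically those of a Gaussian polytope. In particular, the area and the perimeter of the hull of $n$ planar Brownian motions are asymptotically normal.}

\medskip
\noindent\emph{Key-words:} Gaussian process, convex hull, intrinsic volume, central limit theorem, Lindeberg condition.

\section{Introduction}

Let $X_1,X_2,\dots$ be independent copies of a bounded centered Gaussian process $X=\{X(t),\,t\in T\}$ in $\R^d$, and let $W_n$ be the closed convex hull of the first $n$ paths. For planar Brownian motion $W_n$ models the home range of a herd, and its mean perimeter and area were computed in \cite{RMC}. Davydov \cite{D} proved for every bounded $X$ that
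\begin{equation}\label{shape}
W_n/\sqrt{2\ln n}\longrightarrow W\qquad\text{a.s.},
\end{equation}
where $W$ is the convex hull of the concentration ellipsoids of the vectors $X(t)$. He deduced the asymptotics of mean volumes. He then asked how $W_n$ fluctuates around its limit shape, and pointed to the max-stable fields of \cite{KSH}. Later extensions of (\ref{shape}), such as \cite{DP,D2}, concern the limit shape itself.

The fluctuations are well understood when $T$ is one point, so that $W_n$ is a Gaussian polytope. Hug and Reitzner \cite{HR} bounded the variances by the Efron--Stein inequality, and B\'ar\'any and Vu \cite{BV} proved the central limit theorem for the volume. Calka and Yukich \cite{CY} showed, for standard Gaussian points, that
\begin{equation}\label{cy}
(\ln n)^{(d+3)/2-k}\,\Var V_k(W_n)\longrightarrow c_{d,k}
\end{equation}
for each intrinsic volume $V_k$. B\'ar\'any and Th\"ale \cite{BT} proved that $c_{d,k}>0$ for all $k$; see \cite{GT} for refinements.

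These works use an explicit density and the fact that a point affects only a small piece of the boundary. For a general process the law of the supremum is unknown, and one path may be extreme in all directions at once. To our knowledge even the Brownian case was open. On the basis of simulations, Dewenter, Claussen, Hartmann and Majumdar \cite{DCHM} proposed a convolution of two Gumbel laws for the perimeter. The limit theorems of \cite{Cy} treat a different regime, with a fixed number of long walks.

Our main result (Theorem 1) is a Lindeberg--Feller theorem for $V_k(W_n)$, with sharp variance bounds. It holds for every bounded Gaussian process whose limit shape has interior points. Theorem 2 derives asymptotic normality for continuous processes from a covariance inequality and, when $k\ge2$, a regularity assumption on $W$. Theorem 3 treats all bounded processes with i.i.d.\ coordinates. It gives the local limit of the support function and the central limit theorem. If perfect anticorrelation is excluded, it also gives (\ref{cy}) with \emph{the same constants} $c_{d,k}$, however irregular the paths are. In particular the limit law of the Brownian perimeter is normal, and so is not the law proposed in \cite{DCHM}.

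The proof of Theorem 1 does not localize in space. It rests on two observations. Doubling the sample moves the hull by only $O(1/\sqrt{\ln n})$. And, by Carath\'eodory's theorem, the interaction between paths is controlled by the contribution of one path to a sample of half the size.

\section{Fluctuations of $W_n$}
\subsection{Notation}

Throughout, $d\ge2$, $1\le k\le d$ and $u=\sqrt{2\ln n}$.

\noindent $B$ is the closed unit ball, $\rho$ is the Hausdorff distance, and $h_A(\theta)=\sup_{z\in A}\langle z,\theta\rangle$, $\theta\in\R^d$, is the support function of $A$.

\noindent $[A_1,A_2,\dots]$ is the closed convex hull of $A_1\cup A_2\cup\dots$

\noindent $V_k$ is the $k$-th intrinsic volume. Thus $V_d$ is the volume, $2V_{d-1}$ is the surface area, and $V_1$ is proportional to the mean width. We put
$$\Delta(A,L)=V_k([A,L])-V_k(L).$$

\noindent $X$ is a separable, bounded, centered Gaussian process on a separable metric space $T$. The covariance matrix of $X(t)$ is $R_t$, and
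$$K_t=R_t^{1/2}B,\qquad W=[K_t,\ t\in T],\qquad \sigma=h_W .$$
We always assume that $aB\subset W\subset bB$ for some $0<a\le b$. This only excludes processes living in a proper subspace. Finally,
$$\Sigma_n^2=\Var V_k(W_n),\qquad \delta_n=V_k(W_{n+1})-V_k(W_n).$$
The positive constants $c,C$ may depend on $X$ but not on $n$, and $\asymp$ means that a ratio lies between two such constants. Estimates are meant for large $n$.

\subsection{Variance and asymptotic normality}

\begin{thm}
Let $X$ be a bounded centered Gaussian process such that $W$ has interior points.

1) We have $\Sigma_n^2\asymp nE\delta_n^2$ and
\begin{equation}\label{var}
c\,(\ln n)^{k-(d+3)/2}\le\Sigma_n^2\le C\,(\ln n)^{k-2}.
\end{equation}

2) The convergence
\begin{equation}\label{clt}
\frac{V_k(W_n)-EV_k(W_n)}{\Sigma_n}\Longrightarrow\mathcal N(0,1)
\end{equation}
holds if and only if, for every $\eps>0$,
\begin{equation}\label{lind}
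n\,\Sigma_n^{-2}\,E\big[\delta_n^2;\ \delta_n>\eps\Sigma_n\big]\longrightarrow0 .
\end{equation}
\end{thm}

\begin{rem}
Both orders in (\ref{var}) occur with $W=B$: see Theorem 3 and the rotating vector below. Thus the limit shape determines neither the size nor the type of the fluctuations.
\end{rem}

\begin{thm}
Suppose in addition that $T$ is compact, that $X$ is continuous, and that for some $c_0>0$
\begin{equation}\label{cov}
E\,\langle\theta,X(t)\rangle\langle\theta',X(t')\rangle\le1-c_0|\theta-\theta'|^2
\end{equation}
whenever $\sigma(\theta)=\sigma(\theta')=1$ and $\operatorname{dist}(t,t')\le c_0$. Then (\ref{clt}) holds for $k=1$. If moreover $\sigma$ is differentiable and $\nabla\sigma$ is Lipschitz on the unit sphere, then (\ref{clt}) holds for all $k$.
\end{thm}

\subsection{Processes with i.i.d.\ coordinates}

For $v\in\R^{d-1}$ let $\theta_n(v)$ be the unit vector in the direction $(u,v)$. Let $(z_i)$ be a Poisson process on $\R$ with intensity $e^{-z}dz$, and let $(\xi_i)$ be an independent sequence of i.i.d.\ standard Gaussian vectors in $\R^{d-1}$. Put
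$$\Xi(v)=\max_i\big(z_i+\langle\xi_i,v\rangle\big).$$

\begin{thm}
Let the coordinates $X^1,\dots,X^d$ of $X$ be i.i.d.\ bounded centered Gaussian processes with $\sup_t\Var X^1(t)=1$. Define $r=r_n$ by $nP\{\sup_tX^1(t)>r\}=1$.

1) In the topology of locally uniform convergence on $\R^{d-1}$,
$$u\big(h_{W_n}(\theta_n(v))-r\big)\Longrightarrow\Xi(v)-|v|^2/2 .$$

2) For every $k$ we have $\Sigma_n^2\asymp(\ln n)^{k-(d+3)/2}$, and (\ref{clt}) holds.

3) If $\inf_{t,t'}EX^1(t)X^1(t')>-1$, then (\ref{cy}) holds with the constants $c_{d,k}$ of the standard Gaussian polytope.
\end{thm}

\begin{rem}
The limit in 1) is the Brown--Resnick field with quadratic variogram \cite{KSH}. For Gaussian points it is known, see \cite{EG,CY}. The assumption in 3) prevents one path from reaching two opposite parts of the boundary, as it does when $T=\{1,2\}$ and $X(2)=-X(1)$.
\end{rem}

\subsection{Examples}

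\noindent{\bf Brownian motion.} All of Theorem 3 applies to Brownian motion and to fractional Brownian motion on $[0,1]$, since their covariances are nonnegative. After scaling, it also applies to the Brownian bridge and to a standard Gaussian walk with a fixed number of steps. For $n$ planar Brownian motions, the perimeter $L_n$ and the area $A_n$ are asymptotically normal, with
$$\Var L_n\sim4c_{2,1}(\ln n)^{-3/2},\qquad\Var A_n\sim c_{2,2}(\ln n)^{-1/2}.$$

\noindent{\bf Symmetric cross-covariance.} Let $X$ be continuous on a compact $T$, and let all the matrices $R=EX(t)X(t')^{\top}$ be symmetric. This is so if the coordinates are independent. Suppose that $R_t$ is invertible on the compact set $T_0=\{t:K_t\cap\partial W\neq\emptyset\}$. Then (\ref{cov}) holds. Indeed, by symmetry,
$$2\langle R\theta,\theta'\rangle\le2-\langle R(\theta-\theta'),\theta-\theta'\rangle ,$$
and $R\ge cI$ when $t,t'$ are close to each other and to $T_0$. For $t$ away from $T_0$, the left side of (\ref{cov}) is at most $1-c$. For instance, if the coordinates are independent fractional Brownian motions on $[0,1]$ with different indices, then $W=B$ and (\ref{clt}) holds for all $k$.

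\medskip
\noindent{\bf A rotating vector.} Let $T=SO(d)$ and $X(t)=tg$, where $g$ is a standard Gaussian vector. Then $W_n=\max_{i\le n}|g_i|\,B$. So $V_k(W_n)$ has Gumbel fluctuations, and its variance is of order $(\ln n)^{k-2}$. Hence (\ref{cov}) cannot be omitted from Theorem 2.

\medskip
\noindent{\bf Two crossing ellipses.} Let $d=2$ and $T=\{1,2\}$. Let $X(1),X(2)$ be independent with covariances $\mathrm{diag}(4,1)$ and $\mathrm{diag}(1,4)$. The perimeter satisfies (\ref{clt}) by Theorem 2, but the area does not.

To see this, take $\theta=(1,1)/\sqrt2$ and let $q$ be the common $(1-1/n)$-quantile of the two variables $\langle\theta,X(t)\rangle$. With probability at least $c/n$, we have $0\in W_n$ and, for some $i\le n$,
$$q\le\langle\theta,X_i(2)\rangle\le h_{W_n}(\theta)\le q+1/u,\qquad\langle\theta,X_{n+1}(1)\rangle\ge q+2/u,$$
while $X_i(2)/u$ and $X_{n+1}(1)/u$ are close to the two ends of an edge of $W$. The triangle with vertices $0$, $X_i(2)$, $X_{n+1}(1)$ then has area at least $c$ beyond the level $q+1/u$. So $nP\{\delta_n\ge c\}\ge c$. As $\Sigma_n\le C$ by (\ref{var}), condition (\ref{lind}) fails.

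\section{Proofs}

We use the following facts \cite{L} about a bounded centered Gaussian family with supremum $Y$ and maximal variance $\sigma_*^2$. It is totally bounded in $L^2$ (Sudakov). The function $\Phi^{-1}(P\{Y\le y\})$ is concave, where $\Phi$ is the normal distribution function (Ehrhard). Finally (Fernique, Marcus--Shepp),
\begin{equation}\label{tail}
\ln P\{Y>y\}\sim-y^2/(2\sigma_*^2),\qquad y\to\infty .
\end{equation}
For mixed volumes and the formulas of Steiner and Kubota see \cite{S}.

For a Poisson process $\eta$ with intensity $\lambda$, put $D_xG=G(\eta\cup x)-G(\eta)$. We use Mecke's formula and the Poincar\'e inequality $\Var G\le\int E(D_xG)^2\lambda(dx)$. We also use that, under the intensity $p\lambda$, the derivative of $EG$ in $p$ is $\int ED_xG\,\lambda(dx)$. All three are in \cite{LP2}.

\subsection*{Theorem 1}

We first pass to a Poisson model in which a change of intensity is a shift.

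By total boundedness we can write $X(t)=A_tg+Z(t)$. Here $g$ is a standard Gaussian vector in some $\R^N$, the bounded process $Z$ is independent of $g$, and $\Var\langle\theta,Z(t)\rangle\le(a/40)^2$ for all $t$ and all unit $\theta$. The matrix $A_t$ maps the unit ball into $K_t$. By (\ref{tail}), each of the events
\begin{equation}\label{trunc}
|g|>10u,\qquad\sup_t|Z(t)|>au/4
\end{equation}
has probability at most $n^{-100+o(1)}$. Let $\bar Z$ be $Z$ replaced by $0$ on the second event. Put $\omega=g/|g|$, let $\pi$ be the law of $\zeta=(\omega,\bar Z)$, and define
$$G(r,\zeta)=\big[\{rA_t\omega+\bar Z(t),\ t\in T\},\ \tfrac34uW\big],\qquad s(r)=-\ln\big(nP\{|g|>r\}\big).$$
For $r\le u/2$ we have $G(r,\zeta)=\frac34uW$. Also $s'(r)\asymp u$ on $[u/2,10u]$, and
$$s_0:=s(u/2)\sim-\tfrac34\ln n,\qquad s_1:=s(10u)\sim99\ln n .$$
For $x=(s,\zeta)$ with $s\in\R$, put
$$H_x=\begin{cases}\frac34uW,&s<s_0,\\ G(r,\zeta),&s=s(r)\in[s_0,s_1],\\ G(10u,\zeta)+u^{-1}(s-s_1)B,&s>s_1.\end{cases}$$
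Write $x^\tau=(s+\tau,\zeta)$ and $O=\frac45uW$. There are constants $a_1,b_1>0$ such that
\begin{align}
H_x\subset H_{x^\tau}&\subset H_x+b_1\tau u^{-1}B,&&\tau\ge0,\label{P1}\\
H_x+a_1\tau u^{-1}B&\subset[H_{x^\tau},O],&&0\le a_1\tau\le u.\label{P2}
\end{align}
Indeed, fix a unit vector $\theta$. The function $r\mapsto h_{G(r,\zeta)}(\theta)$ is convex, $b$-Lipschitz and constant on $[0,u/2]$, which gives (\ref{P1}). Where it exceeds $\frac34u\sigma(\theta)$, it equals $\sup_t\langle\theta,rA_t\omega+\bar Z(t)\rangle$. This convex function is at most $au/4$ at $r=0$, so its slope there is at least $au/(2r)\ge a/20$. In the other directions (\ref{P2}) follows from $\frac34uW+B\subset O$.

Let $\lambda(dx)=e^{-s}ds\,\pi(d\zeta)$, so that
\begin{equation}\label{shift}
\int f(x^\tau)\,\lambda(dx)=e^\tau\int f\,d\lambda .
\end{equation}
The law of $x=(s(|g|),\zeta)$, multiplied by $n$, is the restriction of $\lambda$ to $\{s\ge-\ln n\}$. Outside the events (\ref{trunc}) we have $H_x=[X(T),\frac34uW]$.

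Take a Poisson process with intensity $dp\otimes\lambda$, $p\ge0$. Let $\eta_p$ be the set of points $x$ that have arrived by time $p$, and let $\eta=\eta_1$. For a configuration $\mu$ put
$$\Pi(\mu)=[O,\ H_x,\ x\in\mu],\qquad F(\mu)=V_k(\Pi(\mu)),$$
and let
$$J_m(p)=\int E\big(D_xF(\eta_p)\big)^m\lambda(dx).$$
We omit the arguments $\eta$ and $p=1$. Only the finitely many points with $s>s_0$ affect $\Pi$.

Call an event \emph{negligible} if its probability is $O(n^{-90})$. All volumes below are bounded by powers of circumradii, whose moments grow like powers of $u$, and $\lambda\{s>s_0\}\le n$. Hence negligible events and the region $s>s_1$ contribute $O(n^{-40})$ to our integrals, and we discard them when convenient.

\begin{lem}
Let $A,A',L,L'$ be compact convex sets, and let $\eps,\gamma>0$.

(i) If $\rho(L,L')\le\eps$, then $\Delta(A,L)\le2^k\Delta(A+3\eps B,L')$.

(ii) If $A'\subset A\subset A'+\eps B$, then $\Delta(A,L)-\Delta(A',L)\le k\eps\gamma^{-1}\Delta(A+\gamma B,L)$.
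\end{lem}

\begin{lem}
For fixed $\gamma>0$, the event $uW\not\subset\Pi+\gamma B$ is negligible. There is a coupling with $\|V_k(W_n)-F\|_2=O(n^{-1/3})$. Uniformly in $y\ge0$,
$$\big(nE(\delta_n-y)_+^2\big)^{1/2}=\Big(\int E(D_xF-y)_+^2\,\lambda(dx)\Big)^{1/2}+O(n^{-1/50}).$$
\end{lem}

\begin{lem}
We have $J_2(p)\asymp J_2$ uniformly in $p\in[\frac12,2]$, and
$$cu^{2k-d-3}\le J_2\le Cu^{2k-4}.$$
\end{lem}

\begin{lem}
For $0\le p<1$ and every $y$,
\begin{gather}
\sum_{x\in\eta}\big(F(\eta)-F(\eta\setminus x)\big)\le(d+1)F,\label{c0}\\
\iint E(D_xD_{x'}F)^2\,\lambda(dx)\lambda(dx')\le CJ_2(\tfrac12),\label{c1}\\
(1-p)\int E\big(|D_xD_yF|\ \big|\ \eta_p\big)\,\lambda(dx)\le C\,E\big(D_yF(\eta_{(1+p)/2})\ \big|\ \eta_p\big).\label{c2}
\end{gather}
\end{lem}

\noindent\textsc{Proof of Theorem 1, first part.}
Put $\phi_p(x)=E(D_xF\mid\eta_p)$. By \cite{LP1}, the martingale $E(F\mid\eta_p)-EF$, $0\le p\le1$, is the compensated Poisson integral of $\phi_{p-}(x)$. Its jumps are values of $\phi$, and its predictable quadratic variation at time $1$ is $\int_0^1\!\int\phi_p^2\,d\lambda\,dp$. In particular
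\begin{equation}\label{iso}
\Sigma^2:=\Var F=\int_0^1\!\!\int E\phi_p^2\,d\lambda\,dp\le J_2 .
\end{equation}
Apply the Poincar\'e inequality to $D_xF$ conditionally on $\eta_p$. With (\ref{c1}) and Lemma 3 this gives
\begin{equation}\label{near}
J_2-\int E\phi_p^2\,d\lambda=\int E\big(D_xF-\phi_p(x)\big)^2\lambda(dx)\le C(1-p)J_2 .
\end{equation}
Integrating over $p$ close to $1$, we get $\Sigma^2\asymp J_2$. (That a bound on second differences reverses the Poincar\'e inequality is due to Schulte and Trapp \cite{ST}.) Lemmas 2 and 3 now give the assertion.

\medskip
\noindent\textsc{Proof of Theorem 1, second part.}
In this part we divide $F$ by $\Sigma$, so that $\Var F=1$ and $J_2(p)\le C$ on $[\frac12,2]$. For $y\ge0$,
$$(y-\eps)_+^2\le y^2\mathbf 1_{y>\eps}\le4(y-\eps/2)_+^2 .$$
By Lemma 2 it therefore suffices to prove that $F-EF\Rightarrow\mathcal N(0,1)$ if and only if
$$\Lambda(\eps):=\int E(D_xF-\eps)_+^2\,\lambda(dx)\longrightarrow0\quad\text{for all }\eps>0 .$$

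\emph{Sufficiency.} By Jensen's inequality, uniformly in $p$,
\begin{equation}\label{jumps}
\int E[\phi_p^2;\ \phi_p>\eps]\,d\lambda\le4\Lambda(\eps/2)\longrightarrow0 .
\end{equation}
Let $Q_p=\int\min(\phi_p,\eps)^2d\lambda$, which is a function of $\eta_p$. The map $y\mapsto\min(y,\eps)^2$ is $2\eps$-Lipschitz on $\R_+$, so (\ref{c2}) gives
$$|D_yQ_p|\le2\eps\int|D_y\phi_p(x)|\,\lambda(dx)\le\frac{C\eps}{1-p}\,E\big(D_yF(\eta_{(1+p)/2})\mid\eta_p\big).$$
By the Poincar\'e inequality, $\Var Q_p\le C\eps^2(1-p)^{-2}$. Since $\eps$ is arbitrary, (\ref{jumps}) shows that
$$E\Big|\int\phi_p^2\,d\lambda-E\int\phi_p^2\,d\lambda\Big|\longrightarrow0$$
for each $p<1$. The left side is at most $2J_2$. So the predictable quadratic variation at time $1$ tends to $1$ in $L^1$. This and (\ref{jumps}) are the two hypotheses of Rebolledo's martingale central limit theorem \cite[Theorem II.5.1]{ABGK}, which gives $F-EF\Rightarrow\mathcal N(0,1)$.

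\emph{Necessity.} Let $\nu=dp\otimes P\otimes\lambda$ with $p\in[0,1]$. Fix $y>0$ and write $F-EF=F'+F''$, where $F'$ is $F-EF$ clipped to $[-y/4,y/4]$. Since $|D_xF'|\le y/2$, we have $E(D_xF''\mid\eta_p)\ge\phi_p(x)/2$ on $\{\phi>y\}$. The variables $(F-EF)^2$ are uniformly integrable, because they converge in law and have the mean of their limit. So the identity (\ref{iso}), applied to $F''$, yields
\begin{equation}\label{gauss}
\limsup_n\int_{\phi>y}\phi^2d\nu\le4E\big(|\mathcal N(0,1)|-y/4\big)_+^2\le4e^{-y^2/32}.
\end{equation}

Suppose that $\nu\{\phi>\eps\}\ge\beta>0$ along a subsequence. By (\ref{shift}) and (\ref{iso}),
$$\nu\{\phi_p(x^{-\tau})>\eps/2\}\le4\eps^{-2}e^{-\tau}\le\beta/2$$
for a large fixed $\tau$. Hence $\phi_p(x)-\phi_p(x^{-\tau})>\eps/2$ on a set of measure at least $\beta/2$. For fixed $j\ge1$ and large $n$, Lemma 1(ii), (\ref{P1}) and (\ref{P2}) give
$$D_xF-D_{x^{-\tau}}F\le\frac{kb_1}{a_1j}\,D_{x^{j\tau}}F .$$
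The same inequality holds for $\phi_p$. By (\ref{shift}) it follows that $\nu\{\phi>cj\eps\}\ge e^{-j\tau}\beta/2$. For large $j$ this contradicts (\ref{gauss}).

Thus $\nu\{\phi>\eps\}\to0$, and by (\ref{gauss}) also $\int_{\phi>\eps}\phi^2d\nu\to0$. Averaging (\ref{near}) over $p\in[1-\beta,1]$, we obtain for every $\beta\in(0,1)$
$$\Lambda(\eps)\le\frac2\beta\int_{\phi>\eps}\phi^2d\nu+C\beta .$$
Hence $\Lambda(\eps)\to0$. \qed

\medskip
\noindent\textsc{Proof of Lemma 1.}
If $L\subset M$ and $0\le\tau\le1$, the expansion in mixed volumes and their monotonicity give
\begin{equation}\label{mixed}
V_k\big((1-\tau)L+\tau M\big)-V_k(L)\le\big(1-(1-\tau)^k\big)\big(V_k(M)-V_k(L)\big).
\end{equation}

(i) By Kubota's formula we may assume that $k$ is the dimension of the space. Let $M=[A,L]$ and $S=M\setminus\frac12(L+M)$. By (\ref{mixed}), $S$ has volume at least $2^{-k}\Delta(A,L)$.

A point $z\in S$ has the form $\tau y+(1-\tau)q$ with $y\in A$ and $q\in L$, and necessarily $\tau>\frac12$. Choose $q'\in L'$ with $|q-q'|\le\eps$. Since $2-\tau\le3\tau$,
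$$z+\eps B\subset\tau(y+3\eps B)+(1-\tau)q'\subset[A+3\eps B,L'].$$
The map $z\mapsto z+\eps\nabla\operatorname{dist}(z,L)$ sends $S$ outside $L+\eps B$, hence into $[A+3\eps B,L']\setminus L'$. It does not decrease distances, because the gradient of a convex function is monotone. So it does not decrease volume.

(ii) Let $L_0=[A',L]$, $L_1=[A,L]$ and $L_2=[A+\gamma B,L]$. At a unit vector where $h_{L_1}>h_{L_0}$ we have $h_{L_1}=h_A$. There $h_{L_1}-h_{L_0}\le\eps$ and $h_{L_2}-h_{L_0}\ge\gamma$. So $L_1\subset(1-\tau)L_0+\tau L_2$ with $\tau=\min(1,\eps/\gamma)$, and (\ref{mixed}) applies. \qed

\medskip
\noindent\textsc{Proof of Lemma 2.}
Choose $O(u^d)$ points $y_j=R_{t_j}^{1/2}e_j$, $|e_j|\le1$, forming a $\gamma/(2u)$-net of $\bigcup_tK_t$. A standard Gaussian vector falls within $\gamma/(2b)$ of $ue_j$ with probability at least
$$c\exp\{-(u-\gamma/(4b))^2/2\}\ge e^{cu}/n .$$
So the probability that no $X_i(t_j)$, $i\le n$, lies within $\gamma/2$ of $uy_j$ is at most $\exp(-e^{cu})$. Therefore $uW\not\subset W_n+\gamma B$ is negligible, and so is $O\not\subset W_n$.

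Let $\Gamma_i$ be the arrival times of a standard Poisson process, and realize $\eta$ as $\{x_i=(-\ln\Gamma_i,\zeta_i)\}$. The ratios $\Gamma_i/\Gamma_{n+1}$, $i\le n$, are uniform order statistics. So the $n$ paths can be realized with parameters $x_i^\tau$, $i\le n$, where $\tau=\ln(\Gamma_{n+1}/n)$.

Outside a negligible event we have $|\tau|\le n^{-2/5}$, no path satisfies (\ref{trunc}), $O\subset W_n$, and $-\ln\Gamma_i<s_0$ for $i>n$. Then $\rho(W_n,\Pi)\le n^{-2/5}$ by (\ref{P1}). This proves the first two assertions.

On the same event, $\Delta(H_x,W_n)$ and $D_xF$ both vanish for $s\le s_0$, and they differ by at most $n^{-2/5+o(1)}$ for $s\le s_1$. Since $\lambda\{s>s_0\}=n^{3/4+o(1)}$, the triangle inequality in $L^2(P\otimes\lambda)$ gives the last assertion, with error $n^{-1/40+o(1)}$. \qed

\medskip
\noindent\textsc{Proof of Lemma 3.}
The process $\eta_p$ has the law of $\eta$ shifted by $\ln p$. For $p\in[\frac12,2]$ the two hulls are then within $b_1/u$ of each other. Call them $L,L'$, in either order. Lemma 1(i) and (\ref{P2}) give
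$$\Delta(H_x,L)\le2^k\Delta(H_{x^\tau},L'),\qquad\tau=3b_1/a_1 .$$
By (\ref{shift}), $J_m(p)\asymp J_m$ for $m=1,2$.

Shifting $\eta$ by $\ln2$ gives a hull contained in $\Pi+b_1u^{-1}B$. Outside a negligible event $O$ lies in the interior of $\Pi$, and then by (\ref{P2}) the new hull contains $\Pi+a_1(\ln2)u^{-1}B$. Steiner's formula gives
$$J_1\asymp\int_1^2J_1(p)\,dp=EF(\eta_2)-EF(\eta_1)\asymp u^{k-2}.$$

\emph{Upper bound.} Suppose that no point of $\eta$ has $s>s_1$. On $[s_0,s_1]$ the function $\psi(s)=D_{(s,\zeta)}F$ is nondecreasing and $Cu^{k-2}$-Lipschitz, and $\psi(s_0)=0$. Integration by parts gives
$$\int_{s_0}^{s_1}\psi^2e^{-s}ds\le2\int_{s_0}^{s_1}\psi\psi'e^{-s}ds\le Cu^{k-2}\int\psi e^{-s}ds .$$
Hence $J_2\le Cu^{k-2}J_1\le Cu^{2k-4}$.

\emph{Lower bound.} Let $J_0=\int P\{H_x\not\subset\Pi\}\lambda(dx)$. By the Cauchy--Schwarz inequality $J_2\ge J_1^2/J_0$, so it suffices to show that $J_0\le Cu^{d-1}$. If $H_x\not\subset\Pi$, then $H_{x^1}\not\subset\Pi+a_1u^{-1}B$ by (\ref{P2}). So (\ref{shift}) and Mecke's formula give
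$$J_0\le e\,E\,\#\{x\in\eta:\ H_x\not\subset\Pi(\eta\setminus x)+a_1u^{-1}B\}.$$
We count these points by Dudley's packing argument \cite{Du}. For each of them choose a unit vector $\theta_x$ and a point $z_x\in H_x$ with
$$\langle z_x,\theta_x\rangle=h_{H_x}(\theta_x)>h_{\Pi(\eta\setminus x)}(\theta_x)+a_1/u .$$
The points $z_x+u\theta_x$ lie on the boundary of $\Pi+uB$, and for $x\ne y$
$$|z_x+u\theta_x-z_y-u\theta_y|^2\ge4u\langle z_x-z_y,\theta_x-\theta_y\rangle\ge8a_1 .$$
Balls of a small fixed radius $c$ around them are disjoint. They lie in the shell between $\Pi+(u-c)B$ and $\Pi+(u+c)B$, whose mean volume is $O(u^{d-1})$. \qed

\medskip
\noindent\textsc{Proof of Lemma 4.}
By Kubota's formula, $F(\mu)=\int I_z(\mu)\,m(dz)$ for a fixed measure $m$. Here $z$ consists of a $k$-dimensional subspace and a point in it, and $I_z(\mu)$ indicates that the point lies in the projection of $\Pi(\mu)$. The function $I_z$ is increasing. If $I_z(\mu)=1$, then by Carath\'eodory's theorem $\mu$ contains a \emph{witness}, that is, a set of at most $d+1$ points on which $I_z=1$. A point whose removal changes $I_z$ belongs to every witness. This proves (\ref{c0}).

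The rest is a thinning argument in the style of Clarkson and Shor \cite{CS}. Fix $y$, and let $S_z^\pm$ be the set of $x\in\eta\setminus\eta_p$ with $D_xD_yI_z(\eta\setminus x)=\pm1$. By monotonicity these are the only nonzero values, and
\begin{align*}
x\in S_z^+&\ \Longrightarrow\ I_z(\eta\cup y)=1,\quad I_z(\eta)=I_z((\eta\setminus x)\cup y)=0,\\
x\in S_z^-&\ \Longrightarrow\ I_z(\eta\setminus x)=0,\quad I_z(\eta)=I_z((\eta\setminus x)\cup y)=1.
\end{align*}
In particular each of these two sets has at most $d+1$ points.

Given $\eta_p$ and $\eta$, the configuration $\eta^*=\eta_{(1+p)/2}$ keeps each point of $\eta\setminus\eta_p$ independently with probability $\frac12$. If $x\in S_z^+$, then $D_yI_z(\eta^*)=1$ as soon as a given witness in $\eta\cup y$ survives. If $x\in S_z^-$, the same holds as soon as $x$ is deleted and a given witness in $(\eta\setminus x)\cup y$ survives. Applying this to $z$ and $z'$ together, we get
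\begin{equation}\label{thin}
\#(S_z^+\cap S_{z'}^+)+\#(S_z^-\cap S_{z'}^-)\le C\,E\big(D_yI_z(\eta^*)D_yI_{z'}(\eta^*)\ \big|\ \eta_p,\eta\big)
\end{equation}
with $C=(d+1)2^{2d+4}$.

To get (\ref{c2}), take $z'=z$, integrate in $z$, and apply Mecke's formula to $\eta\setminus\eta_p$. To get (\ref{c1}), take $p=0$ and note that
$$\big(D_xD_yF(\eta\setminus x)\big)^2\le m\{z:x\in S_z^+\}^2+m\{z:x\in S_z^-\}^2 .$$
Then integrate (\ref{thin}) in $z,z',y$ and apply Mecke's formula. \qed

\subsection*{Theorem 2}

Let $\mathbb K$ be the unit ball of the Cameron--Martin space of $X$. It consists of the functions $\psi(t)=E\,\xi X(t)$ with $E\xi^2\le1$, and these take their values in $W$. The first lemma below goes back to Talagrand \cite{T}; see also \cite{G}.

\begin{lem}
Let $T$ be compact and $X$ continuous. For every $\gamma>0$ there is $c_\gamma>0$ such that $nP\{\operatorname{dist}(X,u\mathbb K)>\gamma\}\le e^{-c_\gamma u}$, where the distance is uniform.
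\end{lem}

\begin{lem}
Let $k=1$, or let $\nabla\sigma$ be Lipschitz on the unit sphere. Let $L\subset M$ be convex bodies within a small Hausdorff distance $\beta$ of $W$. Suppose that $h_L=h_M$ on the unit sphere outside at most $C_0$ caps of radius $C_0\sqrt\beta$. Then $V_k(M)-V_k(L)\le C\beta^{(d+1)/2}$, where $C$ depends only on $W$ and $C_0$.
\end{lem}

\noindent\textsc{Proof of Theorem 2.}
Fix $\gamma\in(0,1)$. The constants $C,C_1$ below do not depend on $\gamma$. Call $x$ \emph{good} if $H_x\subset[u\psi(T)+\gamma B,\frac34uW]$ for some $\psi\in\mathbb K$. By Lemma 5, the bad points have $\lambda$-measure $O(e^{-c_\gamma u})$. By Mecke's formula and (\ref{c0}), the pairs $(x,\eta)$ for which $\eta\cup x$ has a bad point contribute to $J_2$ at most
$$(d+1)^2E[F^2;\ \eta\text{ has a bad point}]=o(\Sigma^2).$$
In view of Lemma 2, we may thus assume that $x$ is good and $\rho(\Pi,uW)\le\gamma$.

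Put $\beta=2\gamma/u$, $L=\Pi/u$ and $M=[H_x+\gamma B,\Pi]/u$. Both bodies are within $\beta$ of $W$. If $\sigma(\theta)=1$ and $h_M(\theta)>h_L(\theta)$, then $\langle\theta,\psi(t)\rangle\ge1-C\beta$ for some $t$. For two such pairs $(\theta,t)$ and $(\theta',t')$, the Cauchy--Schwarz inequality gives
$$\big\|\langle\theta,X(t)\rangle+\langle\theta',X(t')\rangle\big\|_2\ge2-2C\beta .$$
Each summand has norm at most $1$, so their covariance is at least $1-4C\beta$. If $\operatorname{dist}(t,t')\le c_0$, then (\ref{cov}) gives $|\theta-\theta'|\le C\sqrt\beta$. Since $T$ is a finite union of sets of diameter at most $c_0$, Lemma 6 applies, and
$$\Delta(H_x+\gamma B,\Pi)\le Cu^k(\gamma/u)^{(d+1)/2}.$$
Now use Lemma 1(ii), (\ref{P1}) and the bound $\Sigma^2\ge cu^{2k-d-3}$. For every $\tau>0$,
$$D_xF-D_{x^{-\tau}}F\le C\tau\gamma^{(d-1)/2}u^{k-(d+3)/2}\le C_1\tau\gamma^{(d-1)/2}\,\Sigma .$$
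Take $\tau=\eps\gamma^{-(d-1)/2}/C_1$. Then $(D_xF-\eps\Sigma)_+\le D_{x^{-\tau}}F$. By (\ref{shift}) and $J_2\le C\Sigma^2$,
$$\limsup_n\Sigma^{-2}\int E(D_xF-\eps\Sigma)_+^2\,\lambda(dx)\le Ce^{-\tau}.$$
Letting $\gamma\to0$ and using Lemma 2, we obtain (\ref{lind}). \qed

\medskip
\noindent\textsc{Proof of Lemma 5.}
The expansion of $X$ in an orthonormal basis $(\psi_i)$ of its Cameron--Martin space converges uniformly \cite{L}. So $X=\sum_{i\le m}g_i\psi_i+X''$, with independent terms and $P\{\sup|X''|\le\gamma/2\}\ge\frac12$.

Let $\varrho$ be the least Cameron--Martin norm, relative to $X''$, of a function within $\gamma/2$ of $X''$. The Gaussian isoperimetric inequality \cite{L} gives $P\{\varrho>y\}\le1-\Phi(y)$ for $y\ge0$. Thus $X$ is within $\gamma/2$ of $(\sum g_i^2+\varrho^2)^{1/2}\,\mathbb K$, and this factor is stochastically dominated by a $\chi_{m+1}$ variable. Elements of $\mathbb K$ are bounded by $b$. So the quantity to be estimated is at most $nP\{\chi_{m+1}>u+\gamma/(2b)\}\le e^{-c_\gamma u}$. \qed

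\medskip
\noindent\textsc{Proof of Lemma 6.}
For $k=1$, integrate $h_M-h_L\le2\beta$ over the caps. In the other case, by Steiner's formula it suffices to bound the volume of $(M+B)\setminus(L+B)$.

For $z$ in this set put $q(\theta)=\sigma(\theta)+|\theta|-\langle z,\theta\rangle$. Then $q(\theta)\ge-\beta|\theta|$ for all $\theta$, and $q(\theta_0)\le\beta$ at some point $\theta_0$ of one of the caps. The gradient of $q$ is Lipschitz near the sphere. A step of length $\sqrt\beta$ from $\theta_0$ against the gradient therefore shows that $|\nabla q(\theta_0)|\le C\sqrt\beta$. At the center $\theta_1$ of that cap we then have $|\nabla q(\theta_1)|\le C\sqrt\beta$ and $|q(\theta_1)|\le C\beta$. So $z$ lies in the intersection of a ball of radius $C\sqrt\beta$ and a slab of width $C\beta$, both determined by $\theta_1$. \qed

\subsection*{Theorem 3}

Now $W=B$ and the law of $X$ is rotation invariant. Discarding negligible events, we undo the truncation (\ref{trunc}). Thus $\Pi$ is the hull of the ball $O$ and of a Poisson number of paths with mean $n$. Integration with respect to $\lambda$ becomes $n$ times the expectation over an independent path $X$, with hull $H=[X(T)]$.

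Write $X=(X^1,X')$, $Y=\sup X^1$ and $\Psi(y)=P\{Y>y\}$. The concave function $\Phi^{-1}(1-\Psi(y))$ is equivalent to $y$ by (\ref{tail}), so its derivative tends to $1$. Hence $-(\ln\Psi)'(y)\sim y$ and $r\sim u$. It follows that $n\Psi(r+y/u)\to e^{-y}$ locally uniformly, and that for $y\ge0$
\begin{equation}\label{haz}
n\Psi(r+y/u)\le e^{-y/2},\qquad e^{y/2}\,\mathbf 1_{y\le u^2/4}\le n\Psi(r-y/u)\le e^{2y}.
\end{equation}
Let $e=(1,0,\dots,0)$, and let $\ell(\theta)$ be $u$ times the angle between $\theta$ and the line $\R e$. For a convex body $L$ and an integer $j\ge0$ put
$$f_L(v)=u\big(h_L(1,v/u)-r\big),\qquad\Q_j=nP(\,\cdot\,\cap\{Y>r-j/u\}).$$
The function $f_L$ is convex on $\R^{d-1}$, and the measure $\Q_j$ has mass at most $e^{2j}$.

\begin{lem}
The following weak convergences hold in the locally uniform topology.

(i) The law of $f_H$ under $\Q_j$ tends to the law of $z+\langle\xi,\cdot\rangle$, where $(z,\xi)$ is distributed as the product of $\mathbf 1_{z>-j}e^{-z}dz$ and the standard Gaussian measure.

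(ii) $f_{W_n}\Rightarrow\Xi$. For the hull of a Poisson number of paths with mean $pn$, $p>0$, the limit is $\Xi+\ln p$.
\end{lem}

\begin{lem}
There is a random variable $U\ge1$ such that $\Q_j\{U>y\}\le Ce^{2j-cy}$ for all $j,y\ge0$ and, for all unit $\theta$,
$$-\sqrt U-\ell(\theta)\le u\big(h_\Pi(\theta)-r\big)\le U+\ell(\theta),\qquad u\big(h_H(\theta)-r\big)\le U-\ell(\theta)^2/4 .$$
\end{lem}

\noindent\textsc{Proof of Theorem 3, first and second parts.}
The first part follows from Lemma 7(ii), since $|(1,v/u)|=1+|v|^2/(2u^2)+O(u^{-4})$ and $r\sim u$.

By Lemma 8,
\begin{equation}\label{loc}
h_H(\theta)>h_\Pi(\theta)\ \Longrightarrow\ \ell(\theta)\le C\sqrt U\ \text{ and }\ h_\Pi(\theta)\ge r-C\sqrt U/u .
\end{equation}
For $i=1,\dots,d$ let $S_i=([H,\Pi]+iuB)\setminus(\Pi+iuB)$ and $\varrho=r+iu$. If $z\in S_i$, then $\langle z,\theta\rangle>h_\Pi(\theta)+iu$ for some unit $\theta$, and (\ref{loc}) applies to this $\theta$. So $\langle z,\theta\rangle\ge\varrho-CU/u$. By Lemma 8, $\langle z,\theta'\rangle\le\varrho+CU/u$ for all unit $\theta'$ within angle $1/u$ of $\theta$. Hence the component of $z$ orthogonal to $\theta$ has norm at most $CU$. Since $\ell(\theta)\le C\sqrt U$, we conclude that
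\begin{equation}\label{box}
z=\pm(\varrho+y/u,\ w)\quad\text{with }|y|\le CU^2,\ |w|\le CU,
\end{equation}
where the sign is that of $\langle\theta,e\rangle$.

Put $\tilde\Delta_k=u^{d+1-k}\big(V_k([H,\Pi])-V_k(\Pi)\big)$. If $\kappa_m$ denotes the volume of the unit ball of $\R^m$, Steiner's formula reads
\begin{equation}\label{steiner}
u\operatorname{Vol}(S_i)=\sum_{k=1}^d\kappa_{d-k}\,i^{d-k}\,\tilde\Delta_k .
\end{equation}
Together with (\ref{box}) this gives $\tilde\Delta_k\le CU^{d+1}$.

Let $\alpha_j$ be $u^{d-1}$ times the normalized spherical measure of $\{\theta:h_H(\theta)>r-j/u\}$, and let $j^*=\min\{j:\alpha_j\ge1\}$. If $\tilde\Delta_k>0$, then by (\ref{loc}) the body $H$ has a point of norm at least $r-C\sqrt U/u$. Considering the directions within angle $C/u$ of this point, we see that $j^*\le C\sqrt U$.

For every rotation invariant functional $G\ge0$ of the hulls, Fubini's theorem gives
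\begin{equation}\label{rot}
u^{1-d}\,nE[G\alpha_j]=\int G\,d\Q_j .
\end{equation}
Consequently, for $m=2,3$,
\begin{equation}\label{mom}
u^{1-d}\,nE\big[\tilde\Delta_k^m;\ j^*=j\big]\le C\int_{U\ge cj^2}U^{m(d+1)}d\Q_j\le Ce^{2j-cj^2}.
\end{equation}
Summation over $j$ gives $J_m\le Cu^{d-1+m(k-d-1)}$. For $m=2$ this matches the lower bound of Lemma 3, so $\Sigma^2\asymp u^{2k-d-3}$. For $m=3$ it gives $J_3/\Sigma^3\le Cu^{-(d-1)/2}\to0$, which implies (\ref{lind}).

\medskip
\noindent\textsc{Proof of Theorem 3, third part.}
We show that $u^{d+3-2k}\Sigma^2$ has a limit that does not depend on $X$. The case of a one-point $T$ then identifies this limit.

Let $\Pi'$ be a conditionally independent copy of $\Pi$ given $\eta_p$. Define $\tilde\Delta_k'$ and $U'$ from $X$ and $\Pi'$, and put $G=\tilde\Delta_k\tilde\Delta_k'$. By (\ref{iso}),
$$u^{d+3-2k}\Sigma^2=\int_0^1u^{1-d}\,nEG\,dp+o(1).$$
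By (\ref{mom}) the integrand is bounded. Also by (\ref{mom}), replacing $G$ with $G\min(\alpha_j,1)$ changes it by an amount that tends to $0$ as $j\to\infty$, uniformly in $n$ and $p$. By (\ref{rot}), it remains to show that for fixed $j$ and $p\in(0,1)$
\begin{equation}\label{last}
\int\frac{G}{\max(\alpha_j,1)}\,d\Q_j
\end{equation}
has a limit independent of $X$.

By assumption, $\sup_{t,t'}\Var(X^1(t)-X^1(t'))<4$. By (\ref{tail}) it follows that $\sup(-X^1)\le(1-c)u$ outside a set of vanishing $\Q_j$-measure. The variables $U$, $U'$ and $\sup|X'|$ are tight under $\Q_j$. So outside such a set, the hemisphere $\langle\theta,e\rangle\le0$ contributes nothing to $\alpha_j$, and by (\ref{loc}) only the sign $+$ occurs in (\ref{box}).

By Lemma 7, the triple $(f_H,f_\Pi,f_{\Pi'})$ has a weak limit under $\Q_j$ that does not depend on $X$. Normalize $\Q_j$, pass to a subsequence and use Skorokhod's representation. We may then assume that this triple, $U$ and $U'$ converge a.s., and that the conclusion of the last paragraph holds for large $n$.

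By Lemma 8, only directions with $\ell\le2\sqrt{U+j}$ contribute to $\alpha_j$. So $\alpha_j$ tends to a fixed multiple of the volume of the ball $\{v:z+\langle\xi,v\rangle-|v|^2/2>-j\}$.

Let $L$ be $\Pi$ or $[H,\Pi]$. For $(y,w)$ in a bounded set and large $n$, the point $(\varrho+y/u,w)$ belongs to $L+iuB$ if and only if
$$y\le\inf_v\Big\{f_L(v)+iu^2\big(\sqrt{1+|v|^2/u^2}-1\big)-\langle w,v\rangle\Big\}.$$
The convex functions in braces converge locally uniformly to the coercive function $\lim f_L(v)+i|v|^2/2-\langle w,v\rangle$. So their infima converge. By (\ref{box}) and dominated convergence, each $u\operatorname{Vol}(S_i)$ tends to a fixed function of $(\lim f_H,\lim f_\Pi)$.

The linear system (\ref{steiner}), $i=1,\dots,d$, is invertible. Hence $\tilde\Delta_k$ also tends to a fixed function of these limits, and likewise $\tilde\Delta_k'$. Finally, $G\le C(UU')^{d+1}$ is uniformly integrable. Therefore (\ref{last}) converges to a limit that depends neither on the subsequence nor on $X$. \qed

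\medskip
\noindent\textsc{Proof of Lemma 7.}
By separability we can choose a time $t^*$, depending measurably on $X^1$ alone, with $X^1(t^*)\ge Y-u^{-2}$. Put
$$z=u(X^1(t^*)-r),\qquad\xi=X'(t^*),\qquad\varphi(v)=z+\langle\xi,v\rangle .$$
Then $\varphi\le f_H$. Given $X^1$, the vector $\xi$ is centered Gaussian with covariance $\sigma_{t^*}^2I$, where $\sigma_t^2=\Var X^1(t)$. Apply (\ref{tail}) to the family $\{X^1(t):\sigma_t\le1-\eps\}$. It shows that $\sigma_{t^*}\to1$ in $\Q_j$-measure. So $(z,\xi)$ has the limit law stated in (i). Letting $j\to\infty$, we get
$$\liminf_nnP\{\varphi(v)>y\}\ge e^{-y+|v|^2/2}.$$
On the other hand, by rotation invariance $h_H(1,v/u)$ has the law of $\sqrt{1+|v|^2/u^2}\;Y$. Thus
$$nP\{f_H(v)>y\}\longrightarrow e^{-y+|v|^2/2}.$$
The two constants agree. It follows that, for all $v$ and $y$,
$$nP\{\varphi(v)\le y<f_H(v)\}\to0,\qquad\lim_{j\to\infty}\limsup_nnP\{\varphi(v)>y,\ z\le-j\}=0 .$$
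These relations and the Poisson limit theorem give the convergence of finite-dimensional distributions in (i) and (ii). For convex functions this implies weak convergence in the locally uniform topology. \qed

\medskip
\noindent\textsc{Proof of Lemma 8.}
Put $V=u(\sup|X^1|-r)_++\sup|X'|^2$. By (\ref{haz}), (\ref{tail}) and the independence of $X^1$ and $X'$, we have $\Q_j\{V>y\}\le Ce^{2j-cy}$. With $\ell=\ell(\theta)$,
$$h_H(\theta)\le(r+V/u)\cos(\ell/u)+\sqrt V\sin(\ell/u).$$
Since $1-\cos x\ge0.4x^2$ on $[0,\pi/2]$ and $r\sim u$, we get
$$u(h_H(\theta)-r)\le V+\sqrt V\ell-\ell^2/3\le4V-\ell^2/4 .$$

Next consider $\Pi$ on the cap $\{\theta_n(v):|v|\le1\}$. There $-(f_\Pi)_--1\le u(h_\Pi-r)\le(f_\Pi)_+$. By convexity, $f_\Pi$ is bounded above by its values at the vertices of $[-1,1]^{d-1}$. By rotation invariance and (\ref{haz}), each of these values exceeds $y\ge0$ with probability at most $Ce^{-cy}$.

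For the lower bound, (\ref{haz}) gives $P\{f_\Pi(0)<-y\}\le\exp(-e^{y/2})$ for $y\le u^2/4$. For larger $y$ the event is empty, because $O\subset\Pi$. Moreover $f_\Pi(v)\ge f_\Pi(0)-1-|\xi|$ for $|v|\le1$. Here $\xi$ is the vector of the previous proof for the path with the largest $Y$, and $\xi=0$ if $h_\Pi(e)=h_O(e)$. Given the first coordinates of all paths, $\xi$ is centered Gaussian with covariance at most $I$. So on the cap
$$P\{\max u(h_\Pi-r)>y\}\le Ce^{-cy},\qquad P\{\min u(h_\Pi-r)<-y\}\le Ce^{-cy^2}.$$

Cover the sphere by rotated copies of this cap in such a way that $O(i^{d-1})$ of them meet $\{\ell\le i\}$, $i\ge1$. Let $U_0$ be the least constant for which the stated bounds on $h_\Pi$ hold. Summing over the caps gives $P\{U_0>y\}\le Ce^{-cy}$. Since $U_0$ is independent of $X$, the variable $U=1+U_0+4V$ has the required properties. \qed

\section{Concluding remarks}

1. In Theorem 1 the Gaussian assumption serves only to construct the model (\ref{P1})--(\ref{shift}) and to prove Lemma 2. Lemma 4 uses nothing but Carath\'eodory's theorem. It would be interesting to know which other light-tailed processes admit such a model.

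\medskip
2. Theorem 2 uses the rate $o(1/\sqrt{\ln n})$ in (\ref{shape}), which was obtained for continuous processes in \cite{D} from \cite{G}. Our argument has nothing to spare here: the powers of $u$ cancel exactly against the lower bound in (\ref{var}). We do not know whether continuity can be dropped. The exact variance in that theorem, and the speed of convergence in (\ref{clt}), also remain to be found.

\medskip
3. We have not treated the limit law of the Hausdorff distance, which is also asked for in \cite{D}. Nor have we described the possible limits of $V_k(W_n)$ when (\ref{lind}) fails. The rotating vector shows that the Gumbel law is among them.

\end{document}
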